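\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Asymptotic Lifetime of Profile Privacy\\ Under Repeated Pseudonym Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Services that collect user traces often protect them by changing pseudonyms frequently. For $n$ independent users, each described by a profile of $d$ real parameters, one anonymized release is known to resist statistical matching if each pseudonym carries a session of $m\ll n^{2/d}$ data points. When the profiles are unknown, however, an adversary can learn about them by combining many releases. We find the threshold for this leakage after $T$ sessions per user, up to polylogarithmic factors in $n$. We assume a fixed alphabet, a prior density bounded above and below, sessions that are independent given the profiles, and $m\le n^{2/d}$. If all users change pseudonyms together, the threshold is $m\log^2T\approx n^{2/d}$. Below it, the releases move the posterior of a user's profile by $o(1)$ in expected total variation, whatever the common length of the adversary's training traces. Above it, an adversary with no training data recovers an unlabeled list of almost all profiles to any inverse polynomial accuracy. If sessions are released on independent Poisson clocks, the threshold becomes $m\min\{m,\log T\}\approx n^{2/d}$, so that privacy lasts forever for sessions shorter than about $n^{1/d}$. This is optimal among schedules whose session counts are independent of the data, with mean $T$ and variance at most $T$. The results hold for independent and identically distributed (i.i.d.) data. They also hold for Markov chains that restart from a fixed distribution in each session and run for at least as many steps as there are states.
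\end{abstract}

\section{Introduction}
\label{intro}
Navigation services, wearable sensors and smart meters report on the same people for years. The reports can be protected by obfuscation, which alters the data, or by anonymization, which replaces names with pseudonyms. Anonymization keeps every data point intact, but a long trace can be recognized from its statistics. The usual remedy is to cut the trace into short sessions and give each one a new pseudonym. A designer then needs to know how short the sessions must be, and for how long the remedy keeps working.

Optimal matching rules for a fixed number of users are studied in~\cite{unnikrishnan,naini}. In~\cite{montazeri,takbiriIT}, the number of users $n$ grows and the adversary knows the distribution, or \emph{profile}, of every user. Anonymization then protects traces of length up to about $n^{2/d}$, where $d$ is the dimension of the profile. Takbiri et al.~\cite{source} replace this exact knowledge with training traces of length $l$. They show that released traces of length $m$ stay anonymous when $\min\{m,l\}$ is well below $n^{2/d}$, and can be matched when it is well above.

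These results treat one release. With known profiles and independent sessions, that is enough, because one release says nothing new about another. In the setting of~\cite{source} the releases are tied together by the unknown profiles. Even if no session can be attributed to its sender, many releases together might disclose the profile of each individual, which is what permanent pseudonyms would have disclosed.

In this paper, we keep the Bayesian model and the training traces of~\cite{source}, and let each user release $T$ sessions of length $m\le n^{2/d}$ that are independent given the profiles. We obtain three results, in each of which the threshold is determined up to polylogarithmic factors in $n$. First, under synchronous pseudonym changes the profiles are private until
\[
m\log^2T\approx n^{2/d},
\]
and almost all of them can be reconstructed afterwards. The lifetime is thus given by $\log T\approx n^{1/d}/\sqrt m$. For i.i.d.\ data it is finite even if $m=1$, when the adversary sees only a histogram of the population at each time. Second, if users release sessions on independent Poisson clocks and the senders are hidden, the threshold is
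\[
m\min\{m,\log T\}\approx n^{2/d}.
\]
This squares the logarithm of the lifetime, and makes the lifetime infinite for $m$ below about $n^{1/d}$, the square root of the limit for one release. Third, no schedule does better than the Poisson one if its session counts are independent of the data, with mean $T$ and variance at most $T$. We prove these results for i.i.d.\ data and for Markov chains that restart in each session. The privacy statements hold for every training length $l$.

Long-term attacks on mix networks~\cite{danezis} use the changing set of senders, which our adversary does not see. Attacks on aggregate location series are studied empirically in~\cite{pyrgelis}, and a single shuffle of non-identical samples is analyzed in~\cite{han}. The closest mathematical results are in distribution learning. For binary data and $m=1$, a synchronous release is a Poisson binomial variable. Its law is nearly determined by a few power sums of its parameters~\cite{daskalakis}, and estimating these parameters takes exponentially many samples in the worst case~\cite{dks}. Under Poisson clocks the sessions are grouped samples from a mixture~\cite{rabani,tian}. For binary data, the minimax Wasserstein error for the mixing distribution from $N$ groups is of order $\max\{1/m,1/\sqrt{m\log N}\}$ over a wide range of $m$~\cite{vinayak}. Our converse for general schedules has this resolution and uses polynomial estimators of the same kind.

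Worst-case lower bounds exhibit two populations that are hard to tell apart. They do not show that a typical user is private, and they do not account for training data. The main new ingredients here are a proof of that stronger statement and the $m\log^2T$ law. We borrow random quadrature from~\cite{cohen}, integration by parts as used in Malliavin calculus~\cite{nualart}, and the clone argument of~\cite{clones}. The attack on synchronous changes exploits the fact that each user sends exactly one session per epoch. The same principle underlies photon antibunching microscopy~\cite{schwartz}.

Section~\ref{sec:framework} defines the model and the privacy metrics. Sections~\ref{sec:sync} and~\ref{sec:poisson} give achievability and converse results for i.i.d.\ data under synchronous changes and under Poisson clocks. Section~\ref{sec:markov} treats Markov chains, and Section~\ref{sec:conclusion} concludes.

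\section{Framework}
\label{sec:framework}
There are $n$ users, and user $u$ has a profile $\p_u\in\mathbb{R}^d$. A \emph{session} is a sequence of $m$ data points of one user. Each user also has a training trace $\W_u$ of length $l\ge0$, and $\W=[\W_1,\dots,\W_n]$. Given the profiles, all sessions and training traces are independent. We write $P_\theta$ and $P^{(l)}_\theta$ for the laws of a session and of a training trace under profile $\theta$. The integers $m$, $l$ and $T$ may depend on $n$, while the alphabet and the prior are fixed. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

\subsection{Models and Metrics}
\textbf{\textit{Data Points Model:}}
Data points lie in $\{0,\dots,r-1\}$, with $r\ge2$. In the i.i.d.\ model the profile lists the probabilities of the symbols $1,\dots,r-1$, so $d=r-1$. The Markov model is described in Section~\ref{sec:markov}. The profiles are drawn independently from a known density $f_{\mathbf P}$ on an open convex set $\R\subset(0,1)^d$ of valid profiles, with
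\[
0<\delta_1<f_{\mathbf P}(\theta)<\delta_2<\infty,\qquad \theta\in\R .
\]

\textbf{\textit{Anonymization Mechanism:}}
Under a \emph{schedule}, user $u$ releases $T_u$ sessions, each with a new pseudonym. The counts are independent of the profiles and the data, with $\E T_u=T\ge1$ and $\mathrm{Var}(T_u)\le T$. The order and timing are arbitrary. Two schedules are of particular interest.
\begin{itemize}
\item \emph{Synchronous changes.} There are $T$ epochs. In epoch $t$ every user releases one session, and the $n$ sessions are shuffled by an independent uniform permutation $\Pi_t$. For $T=1$ this is the mechanism of~\cite{source}.
\item \emph{Poisson clocks.} Each user releases sessions at the times of an independent Poisson process of rate one on $[0,T]$.
\end{itemize}

\textbf{\textit{Adversary Model:}}
The adversary knows the prior, the schedule and the labeled training traces $\W$. It observes $\Y$, which consists of all sessions and their release times, but not their senders.

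\begin{define}\label{def:perfect}
User $1$ has \emph{perfect profile privacy} if, as $n\to\infty$,
\[
\mathcal L=\E\,\TV\big(\Prob(\p_1\in\cdot\mid\W,\Y),\ \Prob(\p_1\in\cdot\mid\W)\big)\to0,
\]
where $\TV$ is total variation distance.
\end{define}

By continuity of entropy, this gives $I(s_n(\p_1);\Y\mid\W)\to0$ for all attributes $s_n$ with a bounded number of values. For $l=0$, it says that someone who knows a person's profile exactly, and nothing about the other users, cannot tell whether that person takes part.

\begin{define}\label{def:no}
User $1$ has \emph{no profile privacy} if, for every fixed $\beta>0$, a list of at most $n$ points can be computed from $\Y$ alone such that, with probability tending to one,
\begin{itemize}
\item every entry is within $n^{-\beta}$ of the profile of some user;
\item some entry is within $n^{-\beta}$ of $\p_1$.
\end{itemize}
\end{define}

If $l$ is at most polynomial in $n$, Definition~\ref{def:no} implies $\mathcal L\to1$. Indeed, the posterior density given $\W$ is at most $\delta_2$ divided by the probability of the symbol or transition counts of $\W_1$. These counts take polynomially many values, so the density is polynomially bounded with high probability. For large $\beta$, it gives vanishing mass to any $n$ balls of radius $n^{-\beta}$.

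The list can also be matched to names. If $l\ge n^{2/d+\alpha}$ with $\alpha>0$, a training trace locates a profile to within $o(n^{-1/d})$, which is below the typical distance between profiles. It then picks out the entry of a participant, and matches no entry for a non-participant.

The anonymity metric of~\cite{source} does not register this loss. Synchronous epochs are independent given the profiles. Hence, for $m\le n^{2/d-\alpha}$, the data processing argument of~\cite{source} gives $H(\Pi_t(1)\mid\W,\Y)\to\infty$ for each epoch $t$, however large $T$ is.

\section{$r$-State i.i.d.\ Model with Synchronous Changes}
\label{sec:sync}
Fix a compact convex set $\R_0\subset\R$ and a compact convex neighborhood $\R_1\subset\R$ of it. The constants $c,C>0$ may depend on these sets and on the model, but not on $n$, $m$, $l$ or $T$.

We identify a complex measure $P$ on sessions with the linear form $\sum_xP(x)z_x$ in commuting variables $z_x$. The law of an unordered collection of independent sessions is then the product of their laws. The sum of the absolute values of the coefficients, denoted $\|\cdot\|_1$, is submultiplicative. Since $P_\theta$ is a polynomial in $\theta$ of degree at most $m$, it is defined for complex arguments.

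The privacy proofs use only three further properties of the data model.
\begin{itemize}
\item[(P1)] For $a\in\R_0$ and $\zeta\in\mathbb C^d$,
\[
\|P_\zeta-P_a\|_1^2\le\sum_x\frac{|P_\zeta(x)|^2}{P_a(x)}-1\le\big(1+C|\zeta-a|^2\big)^m-1 .
\]
\item[(P2)] For $\theta\in\R_1$, the score $\nabla\log P^{(l)}_\theta$ has mean zero and second moment at most $Cl$ under $P^{(l)}_\theta$. The Hessian of $\log P^{(l)}_\theta$ has norm at most $Cl$.
\item[(P3)] For every $\epsilon>0$ there is an $L$ such that, for all $l$, some estimator based on a training trace is within $L/\sqrt{l+1}$ of $\theta$ with probability at least $1-\epsilon$, for all $\theta\in\R_0$.
\end{itemize}
The first inequality in (P1) is Cauchy--Schwarz together with $\sum_xP_\zeta(x)=1$, and the second follows by factoring over the $m$ data points. Property (P2) follows by differentiating the log-likelihood, and (P3) holds for empirical frequencies. By (P1) and Cauchy's estimate on a circle of radius $m^{-1/2}$,
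\begin{equation}\label{eq:deriv}
\|\partial_iP_\zeta\|_1\le C\sqrt m\,e^{Cm|\zeta-a|^2}.
\end{equation}

We also use the following classical facts. If a real polynomial $q$ of degree at most $s$ satisfies $|q|\le1$ on $[-1,1]$, then the Markov and Bernstein inequalities~\cite{borwein} give
\begin{equation}\label{eq:bern}
|q'(x)|\le\min\Big\{s^2,\frac{s}{\sqrt{1-x^2}}\Big\}\quad(|x|\le1),\qquad |q(\cos\varphi)|\le e^{s|\mathrm{Im}\,\varphi|}\quad(\varphi\in\mathbb C).
\end{equation}
If $S$ is a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $\lambda$, then the matrix Chernoff inequalities~\cite[Theorem 5.1.1]{tropp} give
\begin{equation}\label{eq:chernoff}
\E\|S\|\le2\|\E S\|+\lambda\log D,\qquad \Prob\big(\|S-I\|>\tfrac14\big)\le2De^{-c/\lambda}\ \text{ if }\E S=I .
\end{equation}

\subsection{Perfect Privacy Analysis}
The first theorem shows that the profiles stay private while $m\log^2T$ is somewhat below $n^{2/d}$.

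\begin{thm}\label{thm:sync-perfect}
Consider the $r$-state i.i.d.\ model with synchronous changes. If
\begin{itemize}
\item $m\log^2(nT)=o\big((n/\log n)^{2/d}\big)$;
\item the training length $l\ge0$ is arbitrary;
\end{itemize}
then user $1$ has perfect profile privacy.
\end{thm}

The idea is that the sensitivity of $\Y$ to a user's profile is almost a polynomial of low degree in that profile, and is the same polynomial for all nearby users. A move of user $1$ can therefore be canceled by very small moves of many others, which the training traces cannot detect.

For a test $g$ with values in $[0,1]$, let $G(\theta_1,\dots,\theta_n)$ be the mean of $g(\Y)$ given the profiles. Let $\partial_{u,i}$ be the derivative in the $i$th coordinate of $\theta_u$, and let $B(a)=a+[-\rho,\rho]^d$. Call a schedule \emph{$(J,\rho)$-smooth} if $B(a)\subset\R_1$ for all $a\in\R_0$ and the following holds. For every $a\in\R_0$, every $g$, every $i$ and all profiles $\theta_1,\dots,\theta_n$, there is a polynomial $h$ of degree at most $J$ with
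\begin{equation}\label{eq:smooth}
|\partial_{u,i}G-h(\theta_u)|\le1/n\qquad\text{for all $u$ with }\theta_u\in B(a).
\end{equation}
The polynomial may depend on all the profiles, but not on $u$.

\begin{lem}\label{lem:sync}
For $m\le n^2$ and large $n$, synchronous changes are $(J,\rho)$-smooth with $J=\lceil\log(n^3T)\rceil$ and $\rho=c/\sqrt m$.
\end{lem}

\begin{proof}
Write $P_u=P_{\theta_u}$. The unordered sessions of one epoch have law $\prod_vP_v$. The product rule over the $T$ epochs gives
\[
\partial_{u,i}G=\Lambda\Big(\partial_iP_{\theta_u}\prod_{v\ne u}P_v\Big),
\]
where $\Lambda$ is a linear functional that does not depend on $u$ and satisfies $|\Lambda(\cdot)|\le T\|\cdot\|_1$.

Let $S$ be the set of users with profiles in $B(a)$, and define
\[
Q(\zeta)=\sum_{v\in S}\ \prod_{v'\in S,\,v'<v}(P_{v'}-P_\zeta)\prod_{v'\in S,\,v'>v}P_{v'} .
\]
Telescoping gives
\[
P_\zeta\,Q(\zeta)=\prod_{v\in S}P_v-\prod_{v\in S}(P_v-P_\zeta).
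\]
At $\zeta=\theta_u$ with $u\in S$, the last product vanishes. Canceling the nonzero polynomial $P_u$ yields $Q(\theta_u)=\prod_{v\in S\setminus\{u\}}P_v$. Hence $\partial_{u,i}G=V(\theta_u)$ for all $u\in S$, where
\[
V(\zeta)=\Lambda\Big(\partial_iP_\zeta\cdot Q(\zeta)\prod_{v\notin S}P_v\Big)
\]
is a polynomial in $\zeta$.

For small $c$, (P1) gives $\|P_\zeta-P_a\|_1\le1/4$ for all complex $\zeta$ with $\|\zeta-a\|_\infty\le4\rho$. For these $\zeta$ and $v\in S$ we have $\|P_v-P_\zeta\|_1\le1/2$, so $\|Q(\zeta)\|_1\le2$. By \eqref{eq:deriv}, $|V(\zeta)|\le CT\sqrt m$.

Let $h$ be the Taylor polynomial of $V$ at $a$ of degree $J$. For $\theta\in B(a)$, Cauchy's estimate for $t\mapsto V(a+t(\theta-a))$ on $|t|\le4$ gives
\begin{equation}\label{eq:taylor}
|V(\theta)-h(\theta)|\le4^{-J}\sup_{\|\zeta-a\|_\infty\le4\rho}|V(\zeta)| .
\end{equation}
This is at most $C\sqrt m/n^3\le1/n$.
\end{proof}

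Polynomials can vary rapidly near the boundary of a cube, so we damp them with a weight. Let $\kappa(x)=\prod_{i=1}^d(1-x_i^2)^J$. Let $\mathcal F$ be the space of functions $\kappa h$ on $[-1,1]^d$, where $h$ has degree at most $J$ in each variable. Norms on $\mathcal F$ refer to the uniform probability measure.

\begin{lem}\label{lem:weight}
Every $f\in\mathcal F$ satisfies
\[
\|\partial_if\|_\infty\le CJ\|f\|_\infty,\qquad\|f\|_\infty^2\le CJ^d\|f\|_2^2,\qquad\|\partial_if\|_2\le CJ\|f\|_2 .
\]
\end{lem}

\begin{proof}
Suppose first that $d=1$ and $f=\kappa h$. On $[-\frac12,\frac12]$ we have $|h|\le(4/3)^J\|f\|_\infty$. Since $e^{|\mathrm{Im}\,\varphi|}\le2|\cos\varphi|+1$, the last bound in \eqref{eq:bern} gives $|h(z)|\le8^J\|f\|_\infty$ for $|z|\le1.01$. Hence $|f(z)|\le2^{-J}\|f\|_\infty$ for complex $z$ within $0.01$ of $\pm1$. By Cauchy's estimate,
\begin{equation}\label{eq:edge}
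|f'(x)|\le C2^{-J}\|f\|_\infty\qquad\text{for }0.995\le|x|\le1 .
\end{equation}
For smaller $|x|$, apply \eqref{eq:bern} with degree $3J$. This proves the first inequality, which extends to any $d$ by fixing the other coordinates.

It follows that $|f|\ge\|f\|_\infty/2$ on a cube of side $c/J$, which proves the second inequality.

For $d=1$, expansion in Legendre polynomials gives $\int(1-x^2)f'^2\le3J(3J+1)\int f^2$. Together with \eqref{eq:edge} and the second inequality, this proves the third. Fubini's theorem extends it to any $d$.
\end{proof}

\begin{lem}\label{lem:main}
Suppose that $\Y$ is independent of $\W$ given the profiles, that its law is symmetric in the profiles, and that the schedule is $(J,\rho)$-smooth with $J\ge2$. If $k=J/\rho$ satisfies $k^d=o(n/\log n)$, then for any training length,
\[
\limsup_{n\to\infty}\mathcal L\le2\,\Prob(\p_1\notin\R_0).
\]
\end{lem}

\begin{proof}
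Let $\V_a$ be the law of $(\Y,\W_2,\dots,\W_n)$ given $\p_1=a$, and let $\V_\mu$ be its average over $a\sim\mu$. Let $\p_1'$ be a second, independent draw from the posterior given $\W_1$. By convexity of total variation,
\begin{equation}\label{eq:replica}
\mathcal L\le\E\,\TV(\V_{\p_1},\V_{\p_1'}).
\end{equation}
The $o(1)$ terms below are uniform in $a\in\R_0$, in $l$ and in the test.

\textit{\textbf{First Step:}} We construct the compensating moves. Fix $a\in\R_0$. The prior is a mixture in which the uniform law on $B(a)$ has weight $\delta_1(2\rho)^d$. Call a user $u\ge2$ a \emph{helper} if its profile comes from this component. Condition on the set of helpers, and on the profiles and training traces of the other users $u\ge2$. With probability $1-o(1)$, the number $N$ of helpers is at least $cn\rho^d$. We assume this, so that
\[
\tau:=J^d/N\le Ck^d/n=o(1/\log n).
\]
The rescaled helper profiles $x_u=(\p_u-a)/\rho$ are independent and uniform on $[-1,1]^d$. Sums over $u$ and $u'$ in the first two steps run over helpers. Fix a coordinate $i$. Write $\partial$ for the derivative in that coordinate, and $\partial_u$ for the same derivative with respect to $x_u$.

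Let $\Phi(x)$ be the vector formed by an orthonormal basis of $\mathcal F$. By Lemma~\ref{lem:weight},
\[
|\Phi(x)|^2\le CJ^d,\qquad|\partial\Phi(x)|^2\le CJ^{d+2},\qquad\|\E\,\partial\Phi\,\partial\Phi^{\top}\|\le CJ^2 .
\]
Define
\[
\Gamma=\frac1N\sum_u\Phi(x_u)\Phi(x_u)^{\top},\qquad\Gamma'=\frac1{NJ^2}\sum_u\partial\Phi(x_u)\,\partial\Phi(x_u)^{\top}.
\]
The dimension is $(J+1)^d\le Cn$, so \eqref{eq:chernoff} gives $\Prob(\|\Gamma-I\|>\frac14)=o(1)$ and $\E\|\Gamma'\|\le C$. Let $\eta$ be the function of $\|\Gamma-I\|$ that equals $1$ on $[0,\frac14]$, equals $0$ on $[\frac12,\infty)$, and is linear in between.

Let $\|y\|_\infty\le1/J$, so that $\kappa(y)\ge2^{-d}$. Where $\|\Gamma-I\|\le\frac12$, put
\[
b=\Gamma^{-1}\Phi(y)/\kappa(y),\qquad f=b^{\top}\Phi,\qquad v_u=\kappa(x_u)f(x_u)/N .
\]
Expanding $\kappa h$ in the basis shows that every polynomial $h$ of degree at most $J$ satisfies
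\begin{equation}\label{eq:quad}
\sum_uv_u\,h(x_u)=h(y).
\end{equation}
Moreover,
\begin{equation}\label{eq:fb}
|b|^2\le CJ^d,\qquad\sum_uf(x_u)^2\le CNJ^d,\qquad\sum_u(\partial f(x_u))^2\le CNJ^{d+2}\|\Gamma'\| .
\end{equation}
We claim that the Lipschitz vector field $\tilde v=\eta v$, extended by zero, satisfies
\begin{equation}\label{eq:field}
\sum_u\tilde v_u^2\le C\tau,\qquad\E\sum_{u,u'}(\partial_{u'}\tilde v_u)^2\le CJ^2\tau .
\end{equation}
The first bound is immediate from \eqref{eq:fb}. The derivative in the second has three parts.
\begin{enumerate}
\item With $b$ and $\eta$ held fixed, the contribution is at most $N^{-2}\sum_u(\partial(\kappa f)(x_u))^2\le CJ^2\tau(1+\|\Gamma'\|)$.
\item We have $\partial_{u'}b=-N^{-1}\Gamma^{-1}\big(f\,\partial\Phi+\Phi\,\partial f\big)(x_{u'})$. By \eqref{eq:fb}, $\sum_{u'}|\partial_{u'}b|^2\le CJ^{d+2}\tau(1+\|\Gamma'\|)$. The contribution through $b$ is at most $\|\Gamma\|/N$ times this, hence at most $CJ^2\tau^2(1+\|\Gamma'\|)$.
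\item Where $\|\Gamma-I\|$ is differentiable, its gradient equals that of $\pm\xi^{\top}\Gamma\xi$ for a fixed extremal unit eigenvector $\xi$. Thus
\[
\sum_u(\partial_u\eta)^2\le\frac C{N^2}\sum_u(\xi^{\top}\Phi(x_u))^2(\xi^{\top}\partial\Phi(x_u))^2\le CJ^2\tau\|\Gamma'\|,
\]
and the contribution through $\eta$ is at most $CJ^2\tau^2\|\Gamma'\|$.
\end{enumerate}
Taking expectations proves \eqref{eq:field}.

\textit{\textbf{Second Step:}} We show that
\begin{equation}\label{eq:short}
\TV(\V_a,\V_{a'})=o(1)\qquad\text{if }a\in\R_0\text{ and }\|a'-a\|_\infty\le\frac1{k+\sqrt l}.
\end{equation}
Take a test $g(\Y,\W_2,\dots,\W_n)\in[0,1]$. Let $G$ be its mean over $\Y$, with the profiles and training traces fixed. Give user $1$ the profile $a+\rho y$, and let $F(y)=\E[\eta G]$. Since $\eta=1$ with probability $1-o(1)$, $F(y)$ differs from the mean of the test by $o(1)$. Note that $\eta$ depends on neither $y$ nor $i$.

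By \eqref{eq:field}, $\sum_u|\tilde v_u|\le CJ^{d/2}\le C\sqrt n$. Therefore \eqref{eq:smooth} and \eqref{eq:quad} give
\[
\frac{\partial F}{\partial y_i}=\E\sum_u\tilde v_u\,\partial_uG+o(1).
\]
The factor $\kappa(x_u)$ makes $\tilde v_u$ vanish when $x_u$ is on the boundary of the cube. Integrating by parts against the joint density of the helper profiles and their training traces, we obtain
\[
\frac{\partial F}{\partial y_i}=-\E\Big[G\Big(\sum_u\partial_u\tilde v_u+\sum_u\tilde v_us_u\Big)\Big]+o(1),\qquad s_u=\partial_u\log P^{(l)}_{a+\rho x_u}(\W_u).
\]
Given the profiles, $\tilde v$ is fixed, and by (P2) the $s_u$ are independent with mean zero and variance at most $Cl\rho^2$. Hence $\E(\sum_u\tilde v_us_u)^2\le Cl\rho^2\tau$. Two more integrations by parts give
\[
\E\Big(\sum_u\partial_u\tilde v_u\Big)^2=\E\sum_{u,u'}\partial_{u'}\tilde v_u\,\partial_u\tilde v_{u'}\le CJ^2\tau .
\]
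To justify this identity for a Lipschitz field, reflect $\tilde v_u$ oddly in the $i$th coordinate of $x_u$ and evenly in all other coordinates. The result is periodic and Lipschitz, and can be mollified.

Thus $|\partial F/\partial y_i|\le C(J+\rho\sqrt l)\sqrt\tau+o(1)$ for every $i$. The points $a'$ in \eqref{eq:short} correspond to $\|y\|_\infty\le1/(J+\rho\sqrt l)$. So $|F(y)-F(0)|\le C\sqrt\tau+o(1)$, which proves \eqref{eq:short}.

\textit{\textbf{Third Step:}} Fix $L$. We show that $\TV(\V_a,\V_{a'})=o(1)$ for all $a,a'\in\R_0$ with $|a-a'|\le2L/\sqrt{l+1}$. If $l\ge k^2$, this follows from a bounded number of applications of \eqref{eq:short} along the segment from $a$ to $a'$.

Suppose that $l<k^2$. Let $\mu$ and $\mu'$ be uniform on the cubes of side $1/k$ centered at $a$ and $a'$. By \eqref{eq:short}, it suffices to compare $\V_\mu$ with $\V_{\mu'}$. Let $\nu$ be $P^{(l)}_a$ conditioned on the score at $a$ having norm at most $C\sqrt l$, an event of probability at least $1/2$. Both cubes lie within $(2L+\sqrt d)/\sqrt{l+1}$ of $a$. Taylor's formula and (P2) therefore give $P^{(l)}_\theta\ge c_L\nu$ for all $\theta$ in the two cubes, with $c_L>0$. Hence the law of $(\p_u,\W_u)$ has a mixture component
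\[
\tfrac12(\mu+\mu')\otimes\nu\qquad\text{of weight }\delta_1c_Lk^{-d}.
\]
The number $N'$ of users $u\ge2$ drawn from this component tends to infinity in probability.

Reveal who these users are, the traces $\W_2,\dots,\W_n$, and the profiles of all other users $u\ge2$. By symmetry, the law of $\Y$ then depends only on how many of the remaining $N'+1$ profiles were drawn from $\mu$. This number is $\mathrm{Bin}(N',\frac12)+1$ under $\V_\mu$ and $\mathrm{Bin}(N',\frac12)$ under $\V_{\mu'}$. The distance between these laws is at most $C/\sqrt{N'+1}$, which proves the claim.

Finally, $(\p_1,\W_1)$ and $(\p_1',\W_1)$ have the same law. By (P3), with probability at least $1-2\Prob(\p_1\notin\R_0)-2\epsilon$, both profiles lie in $\R_0$ and are within $2L/\sqrt{l+1}$ of each other. Apply \eqref{eq:replica} and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync-perfect}]
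By Lemma~\ref{lem:sync}, we can apply Lemma~\ref{lem:main} with $k\le C\sqrt m\log(nT)$. The probability $\Prob(\p_1\notin\R_0)$ can be made arbitrarily small by the choice of $\R_0$.
\end{proof}

\subsection{No Privacy Analysis}
The next theorem shows that the condition of Theorem~\ref{thm:sync-perfect} is tight up to logarithmic factors.

\begin{thm}\label{thm:sync-no}
Consider the $r$-state i.i.d.\ model with synchronous changes. If
\begin{itemize}
\item $m\le n^{2/d}$;
\item $m\log^2T=\omega\big(n^{2/d}\log^4n\big)$;
\end{itemize}
then user $1$ has no profile privacy.
\end{thm}

A \emph{$k$-probe} is a function $\psi(\theta)=\prod_{i=1}^d\psi_i(\theta^{(i)})$, where $\theta^{(i)}$ is the $i$th coordinate of $\theta$ and each $\psi_i$ is a real polynomial of degree at most $k$ with $|\psi_i|\le1$ on $[0,1]$. We first show that sums of probes over the population locate the profiles. The weight $\chi$ in the lemma equals $1$ until Section~\ref{sec:markov}.

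\begin{lem}\label{lem:list}
Let $k=\omega(n^{1/d}\log n)$ with $k\le n^2$, and let $\chi:\R\to[0,1]$, possibly depending on $n$. Suppose that for every fixed $\gamma$ and all large $n$, the sum
\[
S(\psi)=\sum_{u=1}^n\chi(\p_u)\psi(\p_u)
\]
can be estimated from $\Y$ with root mean square error at most $n^{-\gamma}$, for every $k$-probe $\psi$. Then for each fixed $\beta$, a list as in Definition~\ref{def:no} can be found with probability at least $\Prob(\chi(\p_1)\ge\frac34)-o(1)$.
\end{lem}

\begin{proof}
We may take $\beta\ge5$. Put $\epsilon=n^{-\beta}$ and $s=\lfloor(k-2)/4\rfloor$, and let $\mathrm{Ch}_s$ be the Chebyshev polynomial of degree $s$. Define
\[
q(t)=\left(\frac{\mathrm{Ch}_s(1+\Delta^2-t^2)}{\mathrm{Ch}_s(1+\Delta^2)}\right)^2,\qquad\Delta=\frac{C_\beta\log n}{k}=o(n^{-1/d}).
\]
Then $0\le q\le1$ on $[-1,1]$, and $q(t)\ge1-k^2|t|$ by \eqref{eq:bern}. Since $\mathrm{Ch}_s(1+\Delta^2)\ge\frac12(1+\Delta)^s$, a large enough $C_\beta$ gives $q(t)\le\epsilon^2/n^2$ for $\Delta\le|t|\le1$.

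For each point $a$ of a grid of mesh $\epsilon/n$ in $[0,1]^d$, let $\psi_a(\theta)=\prod_iq(\theta^{(i)}-a^{(i)})$ and
\[
S_0(a)=\sum_u\chi(\p_u)\psi_a(\p_u),\qquad S_2(a)=\sum_u\chi(\p_u)\psi_a(\p_u)\,|\p_u-a|^2 .
\]
The function $\psi_a$ is a $k$-probe, and $\psi_a(\theta)|\theta-a|^2$ is a sum of $d$ of them. The grid has polynomial size. By Chebyshev's inequality with large $\gamma$, all these sums can be estimated to within $\epsilon^2/n$ simultaneously, with probability $1-o(1)$.

Accept $a$ if the estimate of $S_0(a)$ is at least $1/2$ and that of $S_2(a)$ is at most $\epsilon^2/32$. An accepted point has $S_2(a)/S_0(a)\le\epsilon^2/9$, so it is within $\epsilon/3$ of some profile. Output a maximal set of accepted points with pairwise distances greater than $2\epsilon/3$. It has at most $n$ entries.

Except with probability $n\delta_2(2\Delta)^d=o(1)$, no other profile is within $\Delta$ of $\p_1$ in the maximum norm. If in addition $\chi(\p_1)\ge\frac34$, the grid point nearest to $\p_1$ has $S_0\ge\frac34-o(1)$ and $S_2=o(\epsilon^2)$. It is accepted, so some entry is within $\epsilon$ of $\p_1$.
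\end{proof}

Next we evaluate a probe from $j$ sessions known to belong to one user.

\begin{lem}\label{lem:probe}
There is a constant $A\ge1$ with the following property. If $jm\ge Ak$, then for every $k$-probe $\psi$ and every $\gamma>0$ there is a function $U$ of $j$ sessions such that
\[
|U|\le n^\gamma e^{Ck^2/(jm)},\qquad|\E_\theta U-\psi(\theta)|\le n^{-\gamma}\quad\text{for all }\theta\in\R .
\]
Here $\E_\theta$ refers to $j$ independent sessions with law $P_\theta$.
\end{lem}

\begin{proof}
Let $q$ have degree at most $k$, with $|q|\le1$ on $[0,1]$. Let $\xi_1,\dots,\xi_M$ be independent Bernoulli$(p)$ variables, where $M\ge k$ and $0<p<1$, and put $\sigma^2=p(1-p)$. In $q$, replace the $t$th power of the variable by the average of all products of $t$ distinct $\xi$'s. This gives a symmetric multilinear statistic $Z$ with mean $q(p)$. Write $q(p+z)=\sum_tq_tz^t$. Expanding $Z$ in the orthogonal products of the $\xi_i-p$ gives
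\[
\E Z^2=\sum_{t=0}^kq_t^2\,\sigma^{2t}\Big/\binom Mt .
\]

To bound $q_t$, write $2p-1=\cos\varphi_0$ and $2(p+z)-1=\cos\varphi$, with $\varphi_0$ and $\mathrm{Re}\,\varphi$ in $[0,\pi]$. We have $|\sin\frac{\varphi+\varphi_0}2|\ge\min\{\sin\frac{\varphi_0}2,\cos\frac{\varphi_0}2\}\ge\sigma$, and therefore
\[
2|z|=2\Big|\sin\frac{\varphi+\varphi_0}2\Big|\,\Big|\sin\frac{\varphi-\varphi_0}2\Big|\ge\sigma\,|\mathrm{Im}\,\varphi| .
\]
By \eqref{eq:bern}, $|q(p+z)|\le e^{2k|z|/\sigma}$. For $t\ge1$, Cauchy's estimate on $|z|=t\sigma/(2k)$ gives $|q_t|\sigma^t\le(2ek/t)^t$. Using $\binom Mt\ge(M/t)^t$, we obtain
\begin{equation}\label{eq:second}
\E Z^2\le1+\sum_{t\ge1}\Big(\frac{4e^2k^2}{tM}\Big)^t\le e^{30k^2/M}.
\end{equation}

Now split the data points into $d$ blocks of size $M=\lfloor jm/d\rfloor$. In block $i$, let the $\xi$'s indicate the symbol $i$, and form the statistic $Z_i$ for $\psi_i$. The product $U_0=\prod_iZ_i$ has mean $\psi(\theta)$ and second moment at most $K=e^{30dk^2/M}$. Take $U=U_0\mathbf 1\{|U_0|\le n^\gamma K\}$. The truncation changes the mean by at most $n^{-\gamma}$.
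\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync-no}]
\textit{\textbf{First Step:}} We show that $\sum_u\E_{\p_u}U$ has an unbiased estimator that needs no linking of sessions. We may symmetrize $U$. It then defines a linear functional on forms of degree $j$ through $z_{x_1}\cdots z_{x_j}\mapsto U(x_1,\dots,x_j)$. With $P_u=P_{\p_u}$, the required quantity is the value of this functional at $\sum_uP_u^j$.

Let $e_i$ be the $i$th elementary symmetric polynomial of $P_1,\dots,P_n$. Comparing the coefficients of $t^j$ in $\sum_u\log(1+tP_u)=\log(1+\sum_{i\ge1}e_it^i)$ gives Newton's identity
\begin{equation}\label{eq:newton}
\sum_uP_u^j=j\sum_{s=1}^j\frac{(-1)^{j-s}}s\sum_{\substack{i_1+\dots+i_s=j\\ i_1,\dots,i_s\ge1}}e_{i_1}\cdots e_{i_s}.
\end{equation}
Let $\hat e_i^{\,(t)}$ be the $i$th elementary symmetric polynomial of the variables $z_x$ of the $n$ sessions in epoch $t$. It does not depend on $\Pi_t$. Its mean is $e_i$, because distinct sessions of one epoch come from distinct users, and $\|\hat e_i^{\,(t)}\|_1\le n^i$.

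Replace each product in \eqref{eq:newton} by $\hat e_{i_1}^{\,(1)}\cdots\hat e_{i_s}^{\,(s)}$ and apply the functional. The epochs are independent given the profiles, so this estimator is unbiased. It uses $j$ epochs, and its absolute value is at most $j(2n)^j\max|U|$.

\textit{\textbf{Second Step:}} By hypothesis we can choose $k\le n^2$ with
\[
k=\omega(n^{1/d}\log n),\qquad k\log n=o(\sqrt m\log T).
\]
Let $j=\lceil Ak/\sqrt m\,\rceil$. Then $jm\ge Ak$ and $k^2/(jm)\le j$. Since $m\le n^{2/d}$, we have $k/\sqrt m\to\infty$, and so $j\log n=o(\log T)$.

With $U$ from Lemma~\ref{lem:probe}, the estimator of the first step is bounded by $j(2n)^jn^\gamma e^{Cj}=T^{o(1)}$. Average it over $\lfloor T/j\rfloor$ disjoint groups of epochs. The average estimates $S(\psi)$ with bias at most $n^{1-\gamma}$ and standard deviation $T^{-1/2+o(1)}$, which is smaller than any fixed power of $1/n$. Since $\gamma$ is arbitrary, Lemma~\ref{lem:list} applies.
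\end{proof}

Two natural defenses do not stop this attack. If each user independently takes part in each epoch with a fixed probability $\pi>0$, the adversary divides $\hat e_i^{\,(t)}$ by $\pi^i$. If batches of $b\le n^{O(1)}$ epochs are shuffled together, it applies the first step to $nb$ users and divides by $b$. In both cases the estimator is still bounded by $T^{o(1)}$.

\section{$r$-State i.i.d.\ Model with Poisson Clocks}
\label{sec:poisson}
Under Poisson clocks, one session of a user makes another session of the same user neither more nor less likely. This removes the information used in the first step of the last proof.

\subsection{Perfect Privacy Analysis}
The following result replaces $\log^2T$ by $\min\{m,\log T\}$, and so gives a condition under which privacy never expires.

\begin{thm}\label{thm:poi-perfect}
Consider the $r$-state i.i.d.\ model with Poisson clocks. If
\begin{itemize}
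\item $m\min\{m,\log(nT)\}=o\big((n/\log n)^{2/d}\big)$;
\item the training length $l\ge0$ is arbitrary;
\end{itemize}
then user $1$ has perfect profile privacy. If $m=o\big((n/\log n)^{1/d}\big)$, this holds even for $T=\infty$.
\end{thm}

\begin{proof}
Given the profiles, sessions arrive as a Poisson process of rate $n$, and their contents are independent with law $\frac1n\sum_uP_{\theta_u}$. The expected number of sessions is $nT$. The product rule therefore gives
\[
\partial_{u,i}G=V(\theta_u),\qquad V(\zeta)=\Lambda(\partial_iP_\zeta),
\]
where the linear functional $\Lambda$ does not depend on $u$ and satisfies $|\Lambda(\cdot)|\le T\|\cdot\|_1$. Take
\[
J=\min\{m+1,\lceil\log(n^3T)\rceil\},\qquad\rho=c\sqrt{J/m}.
\]
If $J=m+1$, then $V$ itself has degree at most $J$, and \eqref{eq:smooth} holds with no error. Otherwise, for small $c$, \eqref{eq:deriv} gives $|V(\zeta)|\le CT\sqrt m\,(4/e)^J$ whenever $\|\zeta-a\|_\infty\le4\rho$. By \eqref{eq:taylor}, the Taylor polynomial has error at most $CT\sqrt m\,e^{-J}\le1/n$.

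So the schedule is $(J,\rho)$-smooth, with $k^2=(J/\rho)^2\le Cm\min\{m,\log(nT)\}$. Lemma~\ref{lem:main} proves the first claim.

If $m=o((n/\log n)^{1/d})$, the first claim holds for every sequence $T=T(n)$, so $\sup_T\mathcal L\to0$. For fixed $n$, the leakage at $T=\infty$ is the limit of the leakages at finite $T$, by martingale convergence.
\end{proof}

\subsection{No Privacy Analysis}
The matching converse ignores the order and timing of the sessions. It therefore shows that Poisson clocks are optimal, up to logarithmic factors, among the schedules of Section~\ref{sec:framework}.

\begin{thm}\label{thm:poi-no}
Consider the $r$-state i.i.d.\ model with any schedule as defined in Section~\ref{sec:framework}. If
\begin{itemize}
\item $m\le n^{2/d}$;
\item $m\min\{m,\log T\}=\omega\big(n^{2/d}\log^2n\big)$;
\end{itemize}
then user $1$ has no profile privacy.
\end{thm}

\begin{proof}
Choose $k\le n^2$ with $k=\omega(n^{1/d}\log n)$ and $k^2=o(m\min\{m,\log T\})$. Then $m\ge Ak$ for large $n$, and $k^2/m=o(\log T)$. The hypotheses also give $\log T=\omega(\log^2n)$. So Lemma~\ref{lem:probe} with $j=1$ provides a function $U$ of one session with $|U|\le T^{o(1)}$.

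Sum $U$ over all released sessions and divide by $T$. Given the profiles, the part due to user $u$ has mean $\E_{\p_u}U$ and variance at most $2\max|U|^2/T$. The total therefore estimates $S(\psi)$ with bias at most $n^{1-\gamma}$ and standard deviation at most $nT^{-1/2+o(1)}$. Lemma~\ref{lem:list} completes the proof.
\end{proof}

\section{$r$-State Markov Chain Model}
\label{sec:markov}
Now let all users move on the same strongly connected directed graph with $r$ states and edge set $E$, with positive transition probabilities on the edges. The profile lists these probabilities, omitting one outgoing edge at each state. Thus $d=|E|-r$, and we assume $d\ge1$. A session starts from a fixed distribution common to all users and makes $m$ transitions. A training trace starts in the same way and makes $l$ transitions. The sessions may be thought of as separate trips; we do not treat one chain that continues across pseudonym changes.

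We generate $j$ sessions of one user from \emph{stacks}. Each state has an infinite i.i.d.\ sequence of outgoing edges, and each departure from that state uses its next unused entry. Suppose that $m\ge r$ and that every edge has probability at least $b>0$. The sessions contain at least $jm/(2r)$ disjoint runs of $r$ consecutive transitions. Given the past, each run includes a departure from a specified state with probability at least $b^r$. By the Chernoff bound,
\begin{equation}\label{eq:stacks}
\Prob\Big(\text{fewer than }\frac{b^rjm}{4r}\text{ entries of some stack are used}\Big)\le r\exp\Big(-\frac{b^rjm}{16r}\Big).
\end{equation}

\subsection{Perfect Privacy Analysis}
Both privacy conditions carry over with the new value of $d$.

\begin{thm}\label{thm:markov-perfect}
Consider the Markov chain model above, with $d=|E|-r$ and any training length. If either
\begin{itemize}
\item changes are synchronous and $m\log^2(nT)=o\big((n/\log n)^{2/d}\big)$; or
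\item clocks are Poisson and $m\min\{m,\log(nT)\}=o\big((n/\log n)^{2/d}\big)$, where $T=\infty$ is allowed;
\end{itemize}
then user $1$ has perfect profile privacy.
\end{thm}

\begin{proof}
The transition probabilities $\theta(x,y)$ are affine in $\theta$, so $P_\theta$ is again a polynomial of degree at most $m$. It remains to check (P1)--(P3). For every state $x$, the numbers $\zeta(x,y)$ sum to one over the edges leaving $x$, so
\[
\sum_y\frac{|\zeta(x,y)|^2}{a(x,y)}=1+\sum_y\frac{|\zeta(x,y)-a(x,y)|^2}{a(x,y)}\le1+C|\zeta-a|^2 .
\]
Summing out the transitions from last to first gives (P1). On $\R_1$, the score is a sum of $l$ bounded martingale differences and the Hessian is a sum of $l$ bounded terms, which gives (P2).

For (P3), use the frequencies in the first $\lfloor cl\rfloor$ entries of each stack. By \eqref{eq:stacks} applied to the training trace, these entries are observed except with probability $Ce^{-cl}$. Bounded values of $l$ are covered by enlarging $L$. The proofs of Theorems~\ref{thm:sync-perfect} and~\ref{thm:poi-perfect} now apply unchanged.
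\end{proof}

\subsection{No Privacy Analysis}
The converses need one more argument, because users who rarely visit some state could bias the estimators.

\begin{thm}\label{thm:markov-no}
Consider the Markov chain model above, with $d=|E|-r$ and $r\le m\le n^{2/d}$. If either
\begin{itemize}
\item changes are synchronous and $m\log^2T=\omega\big(n^{2/d}\log^4n\big)$; or
\item the schedule is any one from Section~\ref{sec:framework} and $m\min\{m,\log T\}=\omega\big(n^{2/d}\log^2n\big)$;
\end{itemize}
then user $1$ has no profile privacy.
\end{thm}

\begin{proof}
We prove a weighted version of Lemma~\ref{lem:probe} for $k\ge n^{1/d}$. Let $3b$ be the smallest edge probability over $\R_0$, and put
\[
M=\Big\lfloor\frac{b^rjm}{4r(d+1)}\Big\rfloor .
\]
If $jm\ge Ak$ with $A$ large, then $M\ge k$. Divide the first $(d+1)M$ entries of each stack into blocks $0,1,\dots,d$ of size $M$.

The $i$th coordinate of the profile is the probability of some edge. Form $Z_i$ as in Lemma~\ref{lem:probe}, using the indicators of that edge in block $i$ of its stack. By \eqref{eq:second}, $U_0=\prod_iZ_i$ has mean $\psi(\theta)$ and second moment at most $K=e^{30dk^2/M}$.

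Let $\mathcal A$ be the event that every edge has frequency at least $2b$ in block $0$ of its stack, and set $\chi(\theta)=\Prob_\theta(\mathcal A)$. This event is independent of $U_0$. By Hoeffding's inequality, $\chi\ge1-|E|e^{-2b^2M}$ on $\R_0$. Let $\mathcal C$ be the event that the $j$ sessions use all the blocks in full. Then $U_1=U_0\mathbf 1_{\mathcal A\cap\mathcal C}$ is a function of the sessions.

If some edge has probability below $b$, then $\Prob_\theta(\mathcal A)\le e^{-2b^2M}$. Otherwise $\Prob_\theta(\mathcal C^c)\le re^{-cM}$ by \eqref{eq:stacks}. In both cases Cauchy--Schwarz gives
\[
|\E_\theta U_1-\chi(\theta)\psi(\theta)|\le\sqrt{K\,\Prob_\theta(\mathcal A\cap\mathcal C^c)}\le Ce^{15dk^2/M-cM}.
\]
For large $A$ this is at most $Ce^{-ck}$, which is smaller than any fixed power of $1/n$. Truncating $U_1$ at $n^\gamma K$ gives a function $U$ such that, for large $n$,
\[
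|U|\le n^\gamma e^{Ck^2/(jm)},\qquad|\E_\theta U-\chi(\theta)\psi(\theta)|\le2n^{-\gamma}\quad\text{for all }\theta\in\R .
\]

With this $U$, the proofs of Theorems~\ref{thm:sync-no} and~\ref{thm:poi-no} verify the hypothesis of Lemma~\ref{lem:list}. The list is correct with probability at least $\Prob(\p_1\in\R_0)-o(1)$. Letting $\R_0$ increase to $\R$ sufficiently slowly with $n$ finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have determined how long pseudonym changes protect unknown user profiles, for independent sessions of i.i.d.\ or Markov data over a fixed alphabet. Table~\ref{tab:summary} summarizes the results. In each case, privacy ends when an effective trace length reaches the threshold $n^{2/d}$ found in~\cite{montazeri,source} for one release. Synchronous changes postpone the loss but cannot prevent it. Poisson clocks attain the best threshold among the schedules considered, and they prevent the loss when sessions are shorter than about $n^{1/d}$.

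\begin{table}[h]
\centering
\caption{Lifetime of profile privacy for $m\le n^{2/d}$, with polylogarithmic factors in $n$ omitted. Here $d=r-1$ for i.i.d.\ data, and $d=|E|-r$ for Markov sessions with $m\ge r$.}
\label{tab:summary}
\begin{tabular}{lll}
\hline
Schedule & Effective length & $\log T$ at which privacy ends\\
\hline
Synchronous changes & $m\log^2T$ & $n^{1/d}/\sqrt m$\\
Poisson clocks, $m$ above $n^{1/d}$ & $m\min\{m,\log T\}$ & $n^{2/d}/m$\\
Poisson clocks, $m$ below $n^{1/d}$ & $m\min\{m,\log T\}$ & $\infty$\\
\hline
\end{tabular}
\end{table}

Three questions remain open. The achievability and converse conditions differ by polylogarithmic factors. Markov chains that continue across pseudonym changes are not covered. Finally, Definition~\ref{def:perfect} measures what the release adds to the training data about a known participant. It does not bound membership tests by an adversary with long training traces of all the other users, and the lifetime against such tests may be shorter.

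\end{document}
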